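# The Occlusion Threshold for Model-Free Recognition of Random Logos in Worst-Case Clutter, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to logarithmic factors, how much of a large random logo must be visible for it to be recognized without an alignment model. The logo is an $n\times n$ array of independent uniform visual words from a vocabulary of size $A$. A fraction $\tau$ of it is copied into the test image by a deformation with strain $\epsilon\le1/2$ and jitter $\sigma$. Deformation, occlusion and clutter are otherwise arbitrary, but are chosen without knowledge of the logo. Put $\tau_*=\epsilon(\sigma+\sqrt A)/A$ and let $n\to\infty$. (i) If $\tau$ exceeds a constant multiple of $\tau_*$, a polynomial-time recursion over neighboring patches detects the logo. (ii) If $\tau$ is bounded away from 1 and lies below $\tau_*$ by a factor polylogarithmic in $A/\epsilon$, a random camouflage makes the image asymptotically independent of the logo, so every detector fails. For a large enough constant jitter, this happens even when 99% of the logo is visible. (iii) For images of size comparable to the logo, the threshold disappears under independent uniform clutter, under a subexponential family of deformations, and for suitably designed logos.**

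***Index Terms*—Logo detection, model-free matching, occlusion, clutter, phase transition.**

## I. Introduction and Related Work

Logos in photographs are bent, partly hidden and surrounded by unrelated texture. A rigid or affine model often fits them badly, and a single local descriptor is too ambiguous to identify them. Context-based methods respond by requiring only that neighboring features move in a similar way [1], [2]. They rest on the expectation that weak local evidence accumulates, so that a logo with enough features is eventually recognized.

Sahbi, Ballan, Serra and Del Bimbo [1] make this expectation quantitative for their model-free method. Their Proposition 2 states that, with $q$ context cells and a visible fraction $\tau\gg1/q$, the probability of a correct match tends to 1 as the number of logo points grows. That analysis postulates binomial laws for the numbers of neighbors that already match. It does not model the deformation or the background. It therefore leaves open a basic question: *with no model for either, how much occlusion can any method tolerate?*

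### A. Related Work

False detections are usually analyzed against a homogeneous random background, as in the verification theory of Grimson and Huttenlocher [3] and in *a contrario* detection [4]. Limits that apply to all algorithms are known for curves and paths in such backgrounds [5], [6]. Chance alignments of random points with regular curves and surfaces are studied in [7]. Benjamini *et al.* [8] recently found, up to logarithms, the distortion needed to match two independent samples on a line. Exact elastic image matching is NP-complete [9], which says nothing about whether the image contains the required information.

Random bending is also a classical attack on watermarks [10]. Moulin and Malvar [11] analyze quadratic detectors under random warping and obtain a deflection proportional to the signal length. Merhav [12] proves that exhaustive search is asymptotically optimal for certain classes of geometric attacks. Guruswami and Li [13] construct multiscale codes that survive any fraction below 1 of deletions chosen without knowledge of the codeword. In these settings evidence does accumulate. We show that for independent words, bending combined with structured clutter can reduce the *total* evidence to zero. A change of threshold under a semirandom perturbation is known in community detection [14], by a different mechanism.

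Our proof uses three established ideas: second moments through the overlap of two random configurations, as in [6]; the integration by parts behind the van Trees inequality [15]; and a quadratic iteration with a shrinking analytic norm, in the manner of Moser [16].

### B. Paper Contribution and Organization

The main contribution is a camouflage theorem. An opponent who never sees the logo, and who must leave a fixed fraction of it intact and in nearly the right relative positions, can make the image asymptotically independent of it. A simple detector shows that the range of visible fractions for which we achieve this is optimal up to logarithmic factors. The bounds are uniform in strain, jitter and vocabulary size.

Section II gives the model and the two main theorems. Section III presents the detector, and Section IV constructs the camouflage. Section V shows that the threshold vanishes under each of three changes to the model. The longer proofs are in the appendices.

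## II. Model-Free Logo Appearance

### A. Logos and Scenes

Let $\Lambda_n=\{0,\dots,n-1\}^2$, and let $\|\cdot\|$ be the sup norm on the plane. The letters $c,C$ denote positive absolute constants, which may change from line to line.

Let $\mathcal A$ be a vocabulary of $A\ge2$ words. The *reference logo* $X$ is uniform on $\mathcal A^{\Lambda_n}$. A test image belongs to $\mathcal A^{\Lambda_m}$, with $m\ge n$. A *scene* $\omega=(V,\varphi,z)$ consists of a visible set $V\subset\Lambda_n$, an injection $\varphi:V\to\Lambda_m$, and clutter $z\in\mathcal A^{\Lambda_m}$. It produces the image $Y=\omega(X)$ given by

$$Y(\varphi(u))=X(u)\quad(u\in V),\qquad Y(v)=z(v)\quad(v\notin\varphi(V)).$$

Fix $\tau\in(0,1]$, a *strain* $\epsilon\in(0,1/2]$ and a *jitter* $\sigma\ge0$. The scene is *admissible* if $|V|\ge\tau n^2$ and the displacement $d(u)=\varphi(u)-u$ satisfies

$$\|d(u)-d(v)\|\le\epsilon\|u-v\|+\sigma\qquad(u,v\in V).\tag{1}$$

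Any translation is allowed. Large global rotations and zooms are assumed to be compensated; allowing them would not affect the impossibility result.

### B. Error Rates

A detector knows the parameters, observes the logo and an image, and accepts or rejects. Its false acceptance and false rejection rates are

$$\mathrm{FAR}=\max_y P\big(\text{accept }(X,y)\big),\qquad \mathrm{FRR}=\max_{\omega\text{ admissible}}P\big(\text{reject }(X,\omega(X))\big).$$

The maxima are outside the probabilities, so the scene cannot depend on the logo.

### C. The Threshold

Define

$$\tau_*=\frac{\epsilon\,(\sigma+\sqrt A)}{A}.$$

*Theorem 1 (camouflage):* There is an absolute constant $C$ with the following property. Fix $A,\epsilon,\sigma$ and $\tau<1$ such that

$$\tau\left(\frac{C\log(A/\epsilon)}{1-\tau}\right)^{C}\le\tau_*.\tag{2}$$

Then there are random admissible scenes $\omega_n$, independent of $X$, and laws $Q_n$ on images such that

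$$d_{\mathrm{TV}}\big(\mathrm{Law}(X,\omega_n(X)),\ \mathrm{Law}(X)\otimes Q_n\big)\longrightarrow0\qquad(n\to\infty).$$

Consequently, every detector has $\mathrm{FAR}+\mathrm{FRR}\ge1-o(1)$.

In particular, no rule can tell which of two independent reference logos is shown with success probability above $1/2+o(1)$.

*Theorem 2 (detection):* Let $h=\lceil\sigma+\sqrt A\rceil$. If $\tau\ge C\tau_*$, Algorithm 1 runs in $O(n^2m^2h^2)$ operations and has

$$\mathrm{FAR}\le25m^2\exp(-c\tau^2A^2n^2/h^4),\qquad \mathrm{FRR}\le\exp(-c\tau^2n^2/h^4).$$

Take $m=n$. Let $\tau_c$ be the infimum of the fractions $\tau$ for which both error rates can tend to zero, with $\tau_c=1$ if there are none. The two theorems give

$$\frac{c\,\min(1,\tau_*)}{\log^C(A/\epsilon)}\le\tau_c\le\min(1,C\tau_*).\tag{3}$$

Theorem 1 also shows that $\tau_c\to1$ as $\sigma\to\infty$, for every fixed $A$ and $\epsilon$.

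## III. Logo Detection and Recognition

Partition $\Lambda_n$ into square patches of side $\ell=\lceil h/\epsilon\rceil$, truncated at the border. List them as $P_1,\dots,P_J$ along a path through adjacent patches. Each patch receives a label $k\in\{-2m,\dots,2m\}^2$, which represents the displacement $hk$.

For a site $u$ and a label $k$, consider the image window $\{v\in\Lambda_m:\|v-u-hk\|\le3h\}$. It has at most $49h^2$ sites. Let $\psi_{u,k}(a)$ be the number of occurrences of the word $a$ in this window, truncated at $M=\lceil196h^2/A\rceil$. The truncation limits the influence of repetitive clutter. Set

$$\mathrm{score}(u,k)=\psi_{u,k}(X(u))-\frac1A\sum_a\psi_{u,k}(a).$$

> **Algorithm 1: Detection by recursive patch context**
>
> **Input:** logo $X$, image $Y$, parameters $\tau,\epsilon,\sigma$.
>
> Set $\mathbf K_0(k)\leftarrow0$ for every label $k$.
>
> **for** $j=1,\dots,J$ and every label $k$ **do**
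>
> $\qquad\mathbf K_j(k)\leftarrow\sum_{u\in P_j}\mathrm{score}(u,k)+\max_{\|k'-k\|\le2}\mathbf K_{j-1}(k')$.
>
> **Accept** iff $\max_k\mathbf K_J(k)\ge\tau n^2/4$.

### A. Theoretical Foundation

*Proof of Theorem 2:* Each score costs $O(h^2)$ operations, which gives the running time.

Since $J-1\le4n^2/\ell^2$, the recursion maximizes over at most $25m^2\exp(13\epsilon^2n^2/h^2)$ label sequences. Fix an image and a sequence. The $n^2$ scores are then independent and centered, and each lies in an interval of length $M\le197h^2/A$. By Hoeffding's inequality, their sum reaches $\tau n^2/4$ with probability at most $\exp(-\tau^2n^2/(8M^2))$. When $\tau\ge C\tau_*$, a union bound gives the stated FAR.

Now fix an admissible scene. Define, for each coordinate,

$$\tilde d(u)=\min_{v\in V}\big(d(v)+\epsilon\|u-v\|\big).\tag{4}$$

This map is $\epsilon$-Lipschitz on $\mathbb R^2$. By (1), it is within $\sigma$ of $d$ on $V$. Give each patch the label $\lfloor\tilde d/h\rfloor$ evaluated at its lower left site. Consecutive labels differ by at most 2, and $\|hk-\tilde d(u)\|\le2h$ throughout each patch. Thus the window of every visible site $u$ contains $\varphi(u)$.

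If $u\notin V$, its score has mean zero. If $u\in V$, let $n_a$ count the word $a$ in its window with $\varphi(u)$ removed. These counts are independent of $X(u)$, and at most $A/4$ of them reach $M$. The mean score is therefore

$$(1-1/A)\,P(n_{X(u)}<M)\ge3/8.$$

The total score has mean at least $3\tau n^2/8$.

If an image site $v$ lies in the window of $u$, then $\|u+\tilde d(u)-v\|\le5h$. Since $\epsilon\le1/2$, this holds for at most $Ch^2$ sites $u$. Changing one logo word thus changes the total score by at most $Ch^2$. The bounded differences inequality gives the stated FRR. ∎

### B. Properties and Considerations

The false acceptance bound holds for every image. By a union bound, the algorithm therefore identifies the displayed logo in an archive of $\exp(c\tau^2A^2n^2/h^4)$ independent logos when $m$ is polynomial in $n$.

The algorithm enforces consistency along only one path of patches. By (3), full two-dimensional consistency, or any other refinement, can lower its threshold by at most a polylogarithmic factor in this model.

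## IV. Camouflage

We use two operations. Random shifts at every scale make the position of each local pattern uncertain, but they leave its frequency over a large region observable. Decoys then randomize those frequencies. What remains comes mainly from pairs of patterns, so the leaked information is roughly squared. We repeat this on larger and larger scales.

Throughout this section and the appendices,

$$\delta=\frac{1-\tau}{10},\qquad \lambda=\left\lceil\big(C_0\log(A/\epsilon)/\delta\big)^{40}\right\rceil,$$

where $C_0$ is a sufficiently large absolute constant. In particular, $\lambda$ is large, and both $1/\delta$ and $\log(A/\epsilon)$ are at most $\lambda^{1/40}$.

For a suitable $C$, condition (2) implies $\tau_*\ge\lambda^{11}\tau$. This is the only form in which we use it. Decreasing $\sigma$ shrinks the class of scenes, so we may also assume $\sigma\le\lambda^{11}A/\epsilon$.

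### A. Leaked Information

Choose an orthonormal basis $\chi_0=1,\chi_1,\dots,\chi_{A-1}$ of real functions on $\mathcal A$ under the uniform law. Then $|\chi_a|\le\sqrt A$. For an array $S$ of basis indices, put $\chi_S(X)=\prod_u\chi_{S(u)}(X(u))$. Let $\operatorname{supp}S$ be the set of its nonzero entries, and let $|S|$ be their number.

For a random scene independent of $X$, define

$$f_S(Y)=\mathbb E[\chi_S(X)\mid Y],\qquad N_t=\sum_{S\ne0}t^{|S|}\|f_S\|_2^2,$$

where the norm is taken under the law of $Y$. We use four elementary facts.

- **(F1)** The density of $(X,Y)$ with respect to the product of its marginals is $\sum_S\chi_Sf_S$. The total variation distance between these two laws is therefore at most $\sqrt{N_1}$.
- **(F2)** To *hide* a logo site means to replace its word by a fresh uniform word before applying the scene. This preserves the law of $Y$. It sets $f_S$ to zero if the site is in $\operatorname{supp}S$, and otherwise leaves $f_S$ unchanged. After hiding sites independently with probability $1-\rho$, the new $N_1$ equals the old $N_{\rho^2}$.
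- **(F3)** For independent scenes placed side by side, the functions $f_S$ factorize and $1+N_t$ is multiplicative.
- **(F4)** Processing $Y$ into $Y'$ with fresh randomness replaces $f_S$ by $\mathbb E[f_S(Y)\mid Y']$. This map is a linear contraction in $L^2$.

### B. Decoys

Let $Z_1,\dots,Z_b$ be independent with a common law $p$ on a finite set. Let $F_1,\dots,F_D$ have mean zero under $p$. Suppose that $F_\zeta=\sum_a\zeta_aF_a$ satisfies $|F_\zeta|\le1$ for all $\zeta\in[-\beta,\beta]^D$.

Given an integer $K\ge1$ and $\theta\in(0,1)$, the *decoy operation* first draws $\zeta$ from the density

$$\pi(\zeta)\propto\prod_a(1-\zeta_a^2/\beta^2)^{2K}\qquad\text{on }[-\beta,\beta]^D.$$

It then replaces each $Z_v$, independently with probability $\theta$, by a fresh sample from $(1+F_\zeta)p$. The operation never inspects $Z$. Given $\zeta$, its output $Z'$ has law $P_\zeta=((1+\theta F_\zeta)p)^{\otimes b}$.

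For a multi-index $k$, let $a_1,\dots,a_{|k|}$ list each index $a$ exactly $k_a$ times. Put

$$G_k(Z)=\sum_{v_1,\dots,v_{|k|}\text{ distinct}}\ \prod_jF_{a_j}(Z_{v_j}).$$

*Proposition 1:* If $k=k'+k''$ and every entry of $k'$ is at most $K$, then

$$\big\|\mathbb E[G_k(Z)\mid Z']\big\|_2^2\le\Big(\frac{1-\theta}{\theta}\Big)^{2|k|}\Big(\frac{64K^3}{\beta^2}\Big)^{|k'|}\sup_\zeta\Big\|\frac{\partial_\zeta^{k''}P_\zeta}{P_\zeta}\Big\|_{L^2(P_\zeta)}^2.$$

*Proof:* Since $F_a$ is centered,

$$\mathbb E[F_a(Z_v)\mid\zeta,Z']=\frac{(1-\theta)F_a(Z_v')}{1+\theta F_\zeta(Z_v')}.$$

Conditional independence of the coordinates then gives

$$\mathbb E[G_k(Z)\mid\zeta,Z']=\Big(\frac{1-\theta}{\theta}\Big)^{|k|}\frac{\partial^kP_\zeta(Z')}{P_\zeta(Z')}.$$

The density $\pi$ vanishes to order $2K$ at the boundary, so integration by parts yields

$$\mathbb E\Big[\frac{\partial^kP_\zeta}{P_\zeta}\,\Big|\,Z'\Big]=(-1)^{|k'|}\,\mathbb E\Big[\frac{\partial^{k'}\pi}{\pi}\,\frac{\partial^{k''}P_\zeta}{P_\zeta}\,\Big|\,Z'\Big].$$

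By Jensen's inequality, it remains to bound $\mathbb E(\partial^{k'}\pi/\pi)^2$.

In one variable with $\beta=1$, write $\pi=\kappa(1-x)^{2K}(1+x)^{2K}$, where $2\kappa\le2K+1$. Leibniz's rule gives $|\pi^{(j)}|\le\kappa(4K)^j(1-x^2)^{2K-j}$. For $1\le j\le K$, it follows that

$$\int(\pi^{(j)})^2/\pi\le(2K+1)(4K)^{2j}\le(64K^3)^j.$$

Rescale by $\beta$ and multiply over the coordinates. ∎

The first use of decoys exploits the jitter.

*Proposition 2:* Let $b=r^2$ satisfy $\lambda^6A\le b\le e^{\sqrt\lambda}$. Suppose that $t\le1-\delta$ and $\lambda^5tA^2\le b$. Permute the sites of $\Lambda_r$ uniformly, and apply to them a suitable decoy operation with $\theta=\delta$. The resulting scene has $N_t\le\lambda^5tA^2/b$.

*Proof:* See Appendix A. ∎

### C. Multiscale Construction

Put

$$\rho_0=\frac{\tau}{1-8\delta},\qquad t_0=\rho_0^2,\qquad g_i=\frac{\delta2^i}{i^2},\qquad w_i=\frac{\epsilon g_i}{100}.$$

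Then $t_0\le\min(1-\delta,25\tau^2)$. For $i\ge20$, both $g_i$ and $w_i$ grow by a factor between $1.8$ and $2$ at each step. The *margin* of a square of side $2^i$ is the set of its sites within distance $g_i$ of its complement.

*The initial cell.* If $\sigma\le4\lambda^3\sqrt A$, take $r=1$ and the identity scene, for which $N_{t_0}\le t_0A$. Otherwise, let $r$ be the largest power of two not exceeding $\sigma/2$, and use Proposition 2. Its hypotheses hold because $\lambda^3\sqrt A\le r\le\lambda^{11}A/\epsilon$, $\sigma+\sqrt A\le5r$ and $\tau_*\ge\lambda^{11}\tau$. In both cases the scene on $\Lambda_r$ satisfies

$$N_{t_0}\le C\lambda^6t_0\epsilon^2/\tau_*^2\le C\epsilon^2\lambda^{-16}.\tag{5}$$

*The initial level.* Let $i_*$ be the least $i\ge20$ with $w_i\ge r$. Then $i_*<\lambda$ and $2^{i_*}/r\le\lambda^3/\epsilon$. At level $i_*$, hide the margin of $\Lambda_{2^{i_*}}$ and apply independent copies of the initial scene to its $r\times r$ squares.

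*The later levels.* Each level has a *cell size*, initially $r$. Its *cells* are the aligned image squares of that side. Define $i_0=\lambda$ and $i_{j+1}=\lceil i_j^{21/20}\rceil$. For $i>i_*$, the level-$i$ scene on $\Lambda_{2^i}$ is obtained as follows.

1. Hide the margin of the logo.
2. Apply independent level-$(i-1)$ scenes to the four quadrants.
3. Shift the image cyclically by a uniform vector of $r\mathbb Z^2\cap[-w_i,w_i]^2$, where $r$ is the current cell size.
4. If $i\in\{i_1,i_2,\dots\}$, apply a *mask*: increase the cell size to a power of two at most $w_i$, and apply independent copies of one decoy operation to the new cells. Appendix C specifies this operation.

All choices are independent of $X$, so this defines a random scene.

Let $E$ be a union of cells. Call a function *centered on $E$* if it depends only on those cells and has mean zero in each of them when the others are fixed. At level $i$, the following hold.

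- **(I1)** The cells of $Y$ are independent and identically distributed, and their side is at most $w_i$. Hence functions centered on different sets are orthogonal.
- **(I2)** Every visible site moves by at most $3w_i$, and (1) holds.
- **(I3)** Each $f_S$ is a sum of centered functions. Each of them is centered on the cells met by $\{u+e(u):u\in\operatorname{supp}S\}$, for some vectors with $\|e(u)\|\le3w_i$. This union of cells is within Hausdorff distance $4w_i$ of $\operatorname{supp}S$.

These statements hold at level $i_*$. Shifts permute cells and masks act independently on new cells, which preserves (I1). We have $3w_{i-1}+w_i\le3w_i$ and $4w_i<g_i$. Thus the displacement bounds persist, and neither visible sites nor the cells in (I3) wrap around.

A function centered on $E$ is also centered on the larger cells that meet $E$. For a mask, the operator in (F4) is a tensor product over these cells, and each factor preserves constants and means. This preserves (I3).

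To check (1), take two visible sites. If they share a level-$i_*$ square, their displacements differ by at most $2(r-1)\le\sigma$, with $r$ the initial cell size. Otherwise, let $l$ be the largest level at which they lie in different squares. Their distance exceeds $g_l$, and their displacements differ by at most $6w_l\le\epsilon g_l$.

*Proposition 3:* Let $i_*\le i<i'$, with no mask at levels strictly between them. Suppose that $N_t\le s$ at level $i$, and put $\Theta=10^3\,i'(i'/i)^4$. At level $i'$, before any mask there, the arrays $S$ whose supports meet exactly $k$ level-$i$ squares contribute at most $(\Theta s)^k$ to $N_t$.

*Proof:* See Appendix B. ∎

The mask removes almost all of the term $k=1$.

*Proposition 4:* Let $i=i_j$, $i'=i_{j+1}$ and $t\le1$. If $N_t\le i^{-3}$ at level $i$, the mask at level $i'$ can be chosen so that

$$N_{t'}\le(i')^{-3},\qquad t'=t(1-i^{-1/40}).$$

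It replaces tiles of side $4^i$ independently with probability $2^{-i}$.

*Proof:* See Appendix C. ∎

### D. Proof of Theorem 1

*Information.* By (5) and (F3), we have $N_{t_0}\le C\lambda^{-10}$ at level $i_*$. Proposition 3, with $\Theta\le10^3\lambda^5$, gives $N_{t_0}\le C\lambda^{-5}\le\lambda^{-3}$ at level $i_0$.

Put $t_{j+1}=t_j(1-i_j^{-1/40})$. By Proposition 4 and induction, $N_{t_j}\le i_j^{-3}$ at level $i_j$. By Proposition 3 again, $N_{t_j}\le Ci_j^{-7/4}$ at all levels $i_j\le i<i_{j+1}$.

Since $\sum_ji_j^{-1/40}\le2\lambda^{-1/40}\le\delta$, every $t_j$ is at least $(1-\delta)t_0$. Now hide the logo sites independently with probability $1-\rho$, where $\rho=(1-\delta)\rho_0$. We have $\rho^2\le t_j$ for all $j$. By (F2), the resulting level-$i$ scene has $N_1\to0$ as $i\to\infty$.

*Visibility.* Margins remove a fraction at most $\sum_{l\ge20}4\delta/l^2\le\delta$ of the sites. With probability tending to 1, the initial decoys remove a fraction at most $2\delta$.

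Consider the mask at level $i_{j+1}\le i$. Over the whole square, the expected number of replaced tiles is $2^{2i-5i_j}\ge2^i$. By Chebyshev's inequality, their number exceeds twice its mean with probability at most $2^{-i}$. There are at most $i$ masks. With probability tending to 1, they therefore remove a total fraction at most $2\sum_j2^{-i_j}\le\delta$.

With probability tending to 1, the final independent hiding retains a fraction at least $(1-\delta)\rho$ of the remaining sites. The visible fraction is then at least $(1-6\delta)\rho_0$.

*General sizes.* Choose $i$ with $\delta n/4<2^i\le\delta n/2$. A grid of at most $16/\delta^2$ squares of side $2^i$ covers a fraction at least $1-\delta$ of $\Lambda_n$. Use independent scenes on these squares and a fixed word elsewhere in the image. By (F3), we still have $N_1\to0$. The margins ensure (1) between different squares. With probability tending to 1, the visible fraction is at least $(1-7\delta)\rho_0\ge\tau$.

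On the exceptional event, which is independent of $X$, substitute the identity scene. This changes the joint law by $o(1)$, and (F1) proves the first assertion.

Finally, a detector accepts with probability at least $1-\mathrm{FRR}$ under the joint law, and at most $\mathrm{FAR}$ under the product law. This proves the second assertion. ∎

## V. Comparison and Discussion

The threshold depends on the freedom of the clutter, on the freedom of the deformation, and on the logo's lack of large-scale structure. Part (c) below follows the idea of using well-separated scales, as in deletion codes [13].

*Theorem 3:* Fix $A$, $\epsilon\le1/2$, $\sigma$ and any $\tau>0$, and let $n\le m\le2n$. Under each of the following changes, some detector, not necessarily efficient, has $\mathrm{FAR}+\mathrm{FRR}\to0$.

- (a) The clutter words are independent and uniform, and FRR is averaged over them. The pair $(V,\varphi)$ remains arbitrary and admissible.
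- (b) On $V$, the displacement is within $\sigma+1$ of a member of a known family of $e^{o(n^2)}$ maps, each $\epsilon$-Lipschitz. This includes affine displacements of strain at most $\epsilon$.
- (c) The logo is constant on the rectangles of a grid, with independent uniform words. The grid scale is drawn from a suitable law. It is known to the detector and independent of the scene.

*Proof:* For (b), center the windows of Section III at $u+\gamma(u)$, for $\gamma$ in the family. The proof of Theorem 2 applies, and the union bound now costs only $e^{o(n^2)}$.

For (a) and (c), let $\mathcal F$ be the set of $1/2$-Lipschitz maps $[0,1]^2\to[-3,3]^2$. Fix a small $\eta>0$ and put $L=\lceil\eta^{-3}\rceil$. We claim that there are accuracies $\alpha_1,\dots,\alpha_L\in(0,\eta^2]$ and sets $\mathcal G_l\subset\mathcal F$ with

$$\log|\mathcal G_l|\le C\eta^2/\alpha_l^2\tag{6}$$

such that each $f\in\mathcal F$ is within $L^2$ distance $\alpha_l$ of $\mathcal G_l$ for all but a fraction $\eta$ of the indices $l$.

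Expand $f$ in the cosine basis, so that $\sum_\nu|\nu|^2|\hat f(\nu)|^2\le C$. Start with $\Omega_1=1$. Given $\Omega_l$, the parts with $|\nu|<\Omega_l$ form a bounded finite-dimensional set. Choose $\alpha_l$ so small that this set has an $\alpha_l/6$-net of log-size at most $\eta^2/\alpha_l^2$. Then choose $\Omega_{l+1}>\Omega_l$ so that the part with $|\nu|\ge\Omega_{l+1}$ always has norm at most $\alpha_l/6$.

For all but $\eta^{-2}$ indices, the band $\Omega_l\le|\nu|<\Omega_{l+1}$ has $H^1$ norm at most $C\eta$. The unit ball of $H^1([0,1]^2)$ has an $\alpha$-net in $L^2$ of log-size at most $C/\alpha^2$ [17]. Adding the two nets and moving their points into $\mathcal F$ proves the claim.

Apply the claim to $f(x)=\tilde d(nx)/n$, with $\tilde d$ from (4). Put $h_l=\lceil3\alpha_ln/\sqrt\tau\rceil$. For a good index $l$ and large $n$, uniformly in the scene, some $\gamma\in\mathcal G_l$ satisfies

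$$n^{-2}\sum_u\|\tilde d(u)-n\gamma(u/n)\|^2\le2\alpha_l^2n^2.$$

By Markov's inequality, at least $\tau n^2/2$ visible sites then satisfy

$$\|d(u)-n\gamma(u/n)\|\le h_l.\tag{7}$$

For every pair $(l,\gamma)$, define

$$H(u)=\sum_{v\in\Lambda_m:\ \|v-u-n\gamma(u/n)\|\le5h_l}\chi_1(Y(v)),\qquad T=\sum_u\chi_1(X(u))H(u).$$

In case (a), accept if some pair has $\sum_uH(u)^2\le n^2h_l^2/\eta$ and $T\ge\tau n^2/4$. For a fixed image, Hoeffding's inequality bounds the probability for one pair by $\exp(-c\eta\tau^3/(A\alpha_l^2))$. By (6), the resulting FAR tends to zero with $\eta$.

When the logo is present, $Y$ has independent uniform words. The condition on $H$ thus fails with probability at most $121\eta$. For the pair in (7), $\mathbb ET\ge\tau n^2/2$. Moreover, $T$ is a sum of squares and of products of two distinct independent centered variables, and each such product occurs at most twice. Hence $\operatorname{Var}T\le CAn^2h_l^2$, and $\mathrm{FRR}\le121\eta+CA\eta^4/\tau^3$.

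In case (c), choose $l$ uniformly and use rectangles with sides between $h_l$ and $2h_l$. Accept if $T\ge\tau n^2h_l^2/4$ for some $\gamma\in\mathcal G_l$. For a fixed image, $\mathbb ET=0$. When the logo is present, every term of $T$ has nonnegative mean. The image of a site satisfying (7) lies in the window of every site of its rectangle, so $\mathbb ET\ge\tau n^2h_l^2/2$ for that $\gamma$.

Each image site lies in at most $Ch_l^2$ windows. Under either hypothesis, changing the word of one rectangle therefore changes $T$ by at most $CAh_l^4$. Bounded differences give an error probability at most $\exp(-c\tau^3/(A^2\alpha_l^2))$, which outweighs (6) for small $\eta$. The index $l$ is bad with probability at most $\eta$.

In both cases, let $\eta\to0$ sufficiently slowly as $n\to\infty$. ∎

Thus an analysis against independent uniform clutter predicts eventual success at every visible fraction. For the same logo model and the same deformations, structured clutter can defeat every method with 99% of the logo visible, once the jitter is a large enough constant.

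## VI. Conclusion

For logos made of independent uniform words, model-free recognition in worst-case clutter has an occlusion threshold that no increase in logo size removes. It equals $\min\{1,\epsilon(\sigma+\sqrt A)/A\}$ up to a factor polylogarithmic in $A/\epsilon$, and a local recursion attains it to that accuracy.

The impossibility result is asymptotic, and its constants are far too large to describe images of ordinary size. We do not claim that the camouflage can be sampled efficiently. The exact logarithmic factor in (3) remains open.

## Appendix A: Proof of Proposition 2

The functions $F_a=\sqrt A\,(\mathbf 1_a-1/A)$, $a\in\mathcal A$, form a Parseval frame for the mean-zero functions on $\mathcal A$. Their Gram matrix is at most the identity. For a fixed support, $\sum_S\|f_S\|_2^2$ is a squared Hilbert–Schmidt norm. We may therefore compute $N_t$ with this frame in place of $\chi_1,\dots,\chi_{A-1}$.

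Use the decoy operation with these functions, $\beta=1/(2\sqrt A)$, $K=\lambda$ and $\theta=\delta$. The requirement $|F_\zeta|\le1$ holds.

Write $(b)_j=b(b-1)\cdots(b-j+1)$ and $k!=\prod_ak_a!$. There are $(b)_{|k|}/k!$ arrays that use each $F_a$ exactly $k_a$ times. After the permutation, each has conditional expectation $G_k/(b)_{|k|}$.

Under the tilted law of one site, the functions $F_a/(1+\delta F_\zeta)$ are centered. Their Gram matrix is at most $(1-\delta)^{-1}I$. For orthonormal centered functions, $G_{k''}$ would have squared norm $(b)_{|k''|}\,k''!$. Taking tensor powers of the Gram bound gives

$$\Big\|\frac{\partial^{k''}P_\zeta}{P_\zeta}\Big\|_{L^2(P_\zeta)}^2\le\delta^{2|k''|}(1-\delta)^{-|k''|}(b)_{|k''|}\,k''!.$$

By Proposition 1, the arrays with multiplicities $k=k'+k''$ together contribute at most

$$t^{|k|}\Big(\frac{256A\lambda^3}{\delta^2}\Big)^{|k'|}\frac{(b)_{|k''|}}{(b)_{|k|}}.\tag{8}$$

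If $|k|\le b/2$, let $k'$ consist of the entries of $k$ that are at most $\lambda$. The last ratio in (8) is at most $(2/b)^{|k'|}$. Put $x=\lambda^4tA/b\le1/2$. These multi-indices contribute at most

$$\Big(1+\sum_{j\ge1}x^j+\sum_{j>\lambda}t^j\Big)^A-1\le(1+3x)^A-1\le6Ax.$$

Here we used $\sum_{j>\lambda}t^j\le te^{-\delta\lambda}/\delta\le t/b$ and $3Ax\le1$.

If $|k|>b/2$, take $k'=0$. Since $b\ge\lambda^6A$, these multi-indices contribute at most

$$t^{b/4}(1-\sqrt t)^{-A}\le t^{b/4}(2/\delta)^A\le t/b.$$

The two contributions sum to at most $\lambda^5tA^2/b$. ∎

## Appendix B: Proof of Proposition 3

We may assume that $\operatorname{supp}S$ avoids all margins, since otherwise $f_S=0$. Let $\mathcal U$ be the set of level-$i$ squares that it meets, and let $S_U$ be its restriction to $U$.

Let $\xi$ collect the shifts at levels $i+1,\dots,i'$. For a dyadic square $Q$ of level at least $i$, let $D_Q$ be the sum of the shifts of its strict ancestors. By (I1), the law of the image given $\xi$ does not depend on $\xi$. Hence $f_S=\mathbb E_\xi f_S^\xi$, where $f_S^\xi$ is the product over $U\in\mathcal U$ of $f_{S_U}$ translated by $D_U$. These factors depend on disjoint cells, so

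$$\|f_S^\xi\|_2^2=\prod_U\|f_{S_U}\|_2^2.$$

Let $\xi'$ be an independent copy of $\xi$, with sums $D'_Q$. We claim that

$$\langle f_S^\xi,f_S^{\xi'}\rangle\ne0\quad\Longrightarrow\quad\|D_U-D_U'\|\le8w_i\ \text{ for all }U\in\mathcal U.\tag{9}$$

Expand both functions using (I3). A nonzero inner product requires an equality

$$\bigcup_U(E_U+D_U)=\bigcup_U(E_U'+D_U'),$$

where $E_U$ and $E_U'$ are within Hausdorff distance $4w_i$ of $\operatorname{supp}S_U$.

For a square $Q$ of level $l$ meeting the support, let $E(Q)$ and $E'(Q)$ be the parts of the two unions with $U\subset Q$. Since $4w_{l-1}+w_l\le4w_l$, induction shows that $E(Q)-D_Q$ and $E'(Q)-D_Q'$ are within Hausdorff distance $4w_l$ of $Q\cap\operatorname{supp}S$. If $E(Q)=E'(Q)$, comparing extreme coordinates gives $\|D_Q-D_Q'\|\le8w_l$.

Suppose this equality holds, with $l>i$, and let $Q_1\ne Q_2$ be children of $Q$ meeting the support. Then $E(Q_1)-D_Q$ lies within $4w_l$ of $Q_1\cap\operatorname{supp}S$. Also, $E'(Q_2)-D_Q$ lies within $12w_l$ of $Q_2\cap\operatorname{supp}S$. These two parts of the support are more than $g_{l-1}\ge50w_l$ apart. Thus $E(Q_1)$ and $E'(Q_2)$ are disjoint, which forces $E(Q_1)=E'(Q_1)$ for every child. Descending from the top square proves (9).

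Let $p(\mathcal U)$ be the probability of the event on the right of (9). The arrays with a given $\mathcal U$ contribute at most $p(\mathcal U)s^{|\mathcal U|}$. It remains to show that

$$\sum_{|\mathcal U|=k}p(\mathcal U)\le\Theta^k.$$

Order the squares as $U_1,\dots,U_k$. Let $l_a$ be the level of the largest dyadic square that contains $U_a$ and none of the earlier squares, with $l_1=i'$. If $l_a>i$, the shift of this square does not occur in the conditions on $U_1,\dots,U_{a-1}$. Given all other shifts, the condition on $U_a$ has probability at most

$$\frac{(17w_i/r)^2}{(w_{l_a}/r)^2}=289\cdot4^{i-l_a}(l_a/i)^4,\tag{10}$$

where $r\le w_i$ is the cell size. The same bound is trivial if $l_a=i$. Thus $p(\mathcal U)$ is at most the product of these bounds.

Given the earlier squares, at most $3a\,4^{l-i}$ choices of $U_a$ have $l_a=l$. The sum of (10) over $U_a$ is therefore at most $a\Theta$. The sum of the products over ordered tuples is at most $k!\,\Theta^k$, and every set occurs $k!$ times. ∎

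## Appendix C: Proof of Proposition 4

Put

$$R=2^i,\qquad R'=2^{i'},\qquad s=i^{-3},\qquad k=\lfloor i'/(11i)\rfloor.$$

Let $r\le R$ be the cell size at level $i$. Since $i\ge\lambda$, we have

$$A\le R,\qquad w_{i'}\ge R'/R,\qquad R'\ge R^{24},\qquad\Theta s\le Ci^{-7/4}.$$

*The mask.* Take new cells of side $r'=R'/R^2\le w_{i'}/R$. There are $R^4$ of them. Divide each into tiles of side $R^2$. Before the mask, the tiles are independent and identically distributed.

For each array $S_0$ on $\Lambda_R$ with $1\le|S_0|\le k$, define a function of one tile by

$$F_{S_0}(y)=\sum_{x\in r\mathbb Z^2:\ x+\Lambda_R\subset\Lambda_{R^2}}f_{S_0}\big(y|_{x+\Lambda_R}\big),$$

where $f_{S_0}$ belongs to the level-$i$ scene. These functions have mean zero. There are at most $(R^2A)^k\le R^{3k}$ of them, and each is bounded by $R^4A^{k/2}\le R^{k+4}$.

In each new cell, apply the decoy operation to the tiles with these functions and with

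$$\beta=R^{-4k-4},\qquad K=1,\qquad\theta=1/R.$$

We bound three parts of $N_{t'}$.

*1) Supports meeting several level-$i$ squares.* By Proposition 3 and (F4), these contribute at most $\sum_{j\ge2}(\Theta s)^j\le Ci^{-7/2}$.

*2) Supports in one square, with $|S|>k$.* In the same way, these contribute at most $(t'/t)^k\,\Theta s\le\exp(-ci^{1/40})$.

*3) Supports in one square $U$, with $|S|\le k$.* Assume that the support avoids the margins, and let $S_0$ be the corresponding array on $\Lambda_R$. In the notation of Appendix B, $f_S^\xi$ is $f_{S_0}$ placed at $x=\operatorname{corner}(U)+D_U$, taken modulo $R'$.

Given all shifts except the top one, $x$ is uniform on a square $B$ of the lattice $r\mathbb Z^2$, with

$$|B|\ge(w_{i'}/r)^2\ge(R'/R^2)^2.$$

Call $\xi$ *good* if all lattice points of the new cell containing $x$ belong to $B$, and $x+\Lambda_R$ lies in one tile. The probability that $\xi$ is bad is at most $Cr'/w_{i'}+2/R\le C/R$. Split the average over $\xi$ accordingly, as $f_S=f_S^{\mathrm{good}}+f_S^{\mathrm{bad}}$.

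Apply (9), and then (10) to the top shift of the independent copy. This gives

$$\|f_S^{\mathrm{bad}}\|_2^2\le\frac CR\,4^{i-i'}(i'/i)^4\,\|f_{S_0}\|_2^2.$$

Summed over $U$ and $S_0$ with weights $t^{|S|}$, the bad parts contribute at most $C\Theta s/R$. By (F4), this remains true after the mask.

Given the lower shifts, the good part is exactly

$$\frac1{|B|}\sum_{\Gamma}\ \sum_{\text{tiles }\Delta\subset\Gamma}F_{S_0}(y|_\Delta),$$

where $\Gamma$ runs over the new cells whose lattice points all lie in $B$. Each inner sum is a function $G$ of total degree one. By Proposition 1 with $k''=0$, its image under the mask has squared norm at most $64R^2/\beta^2$. The images for different cells are centered and independent, hence orthogonal.

By convexity in the lower shifts, the masked good part has squared norm at most

$$\frac{R^4\cdot64R^2}{|B|^2\beta^2}\le\frac{64R^{8k+22}}{(R')^4}.$$

There are at most $(R')^2R^{3k}$ pairs $(U,S_0)$, and $R^{11k}\le R'$. The good parts therefore contribute at most $64R^{22}/R'\le1/R$.

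Combining the good and bad parts costs a factor of 2. Altogether,

$$N_{t'}\le Ci^{-7/2}+\exp(-ci^{1/40})+C2^{-i}.$$

Since $i'=\lceil i^{21/20}\rceil$ and $63/20<7/2$, this is at most $(i')^{-3}$ for all $i\ge\lambda$ when $C_0$ is large enough. ∎
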